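\documentclass{amsart}
\usepackage{amssymb,geometry,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\sC}{\mathsf C}
\newcommand{\sH}{\mathsf H}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Graph based covariances beyond manifolds]{Optimal convergence of graph based Gaussian process covariances beyond manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The graph Laplacian based Gaussian process (GL-GP) of Dunson, Wu and Wu is meant for inputs in an unknown subset of Euclidean space. Its covariance matrix was shown to converge entrywise only on smooth closed $d$-manifolds, with error $O(\epsilon^{1/2})$ for bandwidths $\epsilon\ge(\log n/n)^{1/(4d+13)}$. We prove an entrywise bound with absolute constants on an arbitrary compact connected set. We also isolate the leading term of the error and show that, whenever it dominates the remainder, no estimator is more accurate by more than a factor $\sqrt{\log n}$. On piecewise Lipschitz sets of dimension $d\ge3$, which may have boundaries, corners and intersections, this optimal rate is $\omega/\sqrt{n\epsilon^d}$, where $\omega$ is the oscillation of the eigenfunctions over distance $\epsilon$. The oscillation is of order $\epsilon$ on a closed manifold and can be of order one at a singularity. The main tool is an entropy estimate for Green functions that holds on every weighted graph.
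\end{abstract}

\maketitle

\section{Introduction}

Consider Gaussian process regression with inputs $x_1,\dots,x_n$, labelled or not, drawn from a distribution $P$ on an unknown set $S\subset\R^D$. Dunson, Wu and Wu \cite{DWW} build the prior covariance from the first $K$ eigenpairs of a graph Laplacian (GL) with bandwidth $\epsilon$. The resulting matrix estimates a covariance function on $S\times S$, and its largest entrywise error controls the error in prediction. Their main result \cite[Theorem 2]{DWW} states that, with high probability,
\begin{equation}\label{old}
\text{entrywise error}\ \le\ CK^2\epsilon^{1/2}\qquad\text{when}\quad \epsilon\ge(\log n/n)^{1/(4d+13)},
\end{equation}
provided that $S$ is a smooth closed $d$-manifold, $P$ has a smooth positive density, and $\epsilon$ is small in terms of $K$ and the eigengaps. They ask for the optimal rate, and for a theory covering stratified and more general spaces. The second question matters in practice: of their three main examples, two have a boundary and the third is not a manifold.

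A simple example shows that the two questions interact. Let $S$ consist of two cubes of dimension $d\ge3$ that touch at a corner. The first nonconstant eigenfunction changes by an amount of order one within distance $O(\epsilon)$ of that corner, and only about $n\epsilon^d$ samples fall there. We will see that the covariance is harder to estimate on this set than on a closed manifold, by a factor $1/\epsilon$.

Spectral convergence of the GL on manifolds has been studied extensively. In the supremum norm, \cite{CGL} obtain an eigenvector error $O(\epsilon)$ for $\epsilon\gtrsim(\log n/n)^{1/(d+4)}$, and \cite{WR} treat Gaussian kernels on flat tori. Mean square rates for Gaussian kernels are proved in \cite{CW}, and \cite{GLV} reach $n^{-2/(d+4)}$ in $H^1$ up to logarithms. A central limit theorem for eigenvalues, with a Cram\'er--Rao interpretation of the variance, is given in \cite{LGLS}. For uniform samples from a closed manifold, \cite{BP} expand eigenvalue sums and eigenspace overlaps to first order; their remainder contains a term of order $1/(n\epsilon^{d+4})$ in our convention for the bandwidth.

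Less is known without a manifold. Uniform convergence at a fixed bandwidth goes back to \cite{LBB}. Pointwise limits near singularities are studied in \cite{BQWZ}, and spectral limits on intersecting manifolds in \cite{BS}. The closest work is by Divol \cite{Div}. For compactly supported kernels, under volume doubling and a coarse Poincar\'e inequality, he bounds relative eigenvalue errors and $L^2$ and $H^1$ eigenfunction errors at the rate $(n\inf_xP(B(x,\epsilon)))^{-1/2}$. Those norms do not control individual entries of the covariance at that rate, and the Poincar\'e constant of the two cubes blows up as $\epsilon\to0$.

This article makes three contributions. Theorem \ref{main} bounds the entrywise error on any compact connected set, without smoothness, doubling or a Poincar\'e inequality. Theorem \ref{exact} gives a uniform first order expansion and a lower bound for all estimators. Theorem \ref{lip} evaluates the resulting rate on piecewise Lipschitz sets. In the setting of \eqref{old}, with $K$ fixed, the error becomes $O(\epsilon^2)$, and convergence persists down to $\epsilon\approx n^{-1/d}$, up to logarithms (Corollary \ref{manifold}).

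\section{The GL-GP covariance on subsets of Euclidean space}

\subsection{Graph Laplacian and its population version}
Let $k(x,y)=\exp(-|x-y|^2/4\epsilon^2)$. For a probability measure $\mu$ on a compact set $S$, put
\begin{equation}\label{defT}
q_\mu(x)=\int k(x,y)\,\mu(dy),\quad m_\mu=\frac{\mu}{q_\mu},\quad s_\mu(x)=\int k(x,y)\,m_\mu(dy),\quad
T_\mu f(x)=\frac{\int k(x,y)f(y)\,m_\mu(dy)}{s_\mu(x)}.
\end{equation}
This is the normalization of \cite{CL} with $\alpha=1$. The Markov operator $T_\mu$ is reversible for the probability measure $\pi_\mu$ proportional to $s_\mu m_\mu$. It is compact, self-adjoint and positive semidefinite on $L^2(\pi_\mu)$; in general it is not self-adjoint on $L^2(\mu)$. For the empirical measure $P_n$ of the inputs, $(T_{P_n}-I)/\epsilon^2$ restricted to the sample is the GL matrix of \cite{DWW}.

\subsection{Covariance matrix, covariance function and Nystr\"om extension}
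Let $0=\lambda_0(\mu)<\lambda_1(\mu)\le\cdots$ be the eigenvalues of $(I-T_\mu)/\epsilon^2$, with eigenfunctions $\phi_i^\mu$ orthogonal in $L^2(\pi_\mu)$. The identity $\phi^\mu_i=T_\mu\phi_i^\mu/(1-\epsilon^2\lambda_i(\mu))$ defines them on all of $S$. We scale them to unit norm in $L^2(\rho_\mu)$, with one of two choices:
\[
\text{(A)}\quad\rho_\mu=\mu,\qquad\qquad\text{(B)}\quad\rho_\mu=\pi_\mu .
\]
For $t\ge0$, set
\begin{equation}\label{defC}
\sC_\mu(x,y,t)=\sum_{i=0}^{K-1}e^{-t\lambda_i(\mu)}\phi^\mu_i(x)\phi^\mu_i(y),\qquad \sC=\sC_P,\qquad \sH=\sC_{P_n}.
\end{equation}
Under (A), $\sC$ is the GL-GP covariance function that \cite{DWW} define for general sets, $(\sH(x_i,x_j,t))_{i,j}$ is their covariance matrix, and the other values of $\sH$ form its Nystr\"om extension. Choice (B) accommodates repeated eigenvalues. The volume normalization that \cite{DWW} use on manifolds is treated in Section \ref{sec:manifold}. When $\mu=P$ we write simply $T,\pi,\lambda_i,\phi_i$.

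\section{Convergence theory for the GL-GP covariance}

\subsection{Convergence on subsets of $\R^D$}

\begin{assumption}\label{a1}
The support $S$ of $P$ is compact, connected and not a single point. The points $x_1,\dots,x_n$, $n\ge3$, are i.i.d.\ from $P$. Moreover $K\ge2$ and $\epsilon^2\lambda_{K-1}\le1/4$.
\end{assumption}

Our bounds depend on $P$ through three numbers.

\begin{definition}
With an absolute constant $c_0>0$ fixed in Appendix \ref{appA}, let
\[
v=\inf_{x\in S}P\big(B(x,c_0\epsilon/\log n)\big).
\]
The relative eigengap, assumed positive throughout, is
\[
\gamma=\min_{1\le i<K}\frac{\min(\lambda_i-\lambda_{i-1},\lambda_{i+1}-\lambda_i)}{\lambda_i}\ \text{ under (A)},\qquad
\gamma=\frac{\min(\lambda_1,\lambda_K-\lambda_{K-1})}{\lambda_{K-1}}\ \text{ under (B)}.
\]
Let $\tau_j(x,\cdot)$ be the density of $T^j(x,\cdot)$ with respect to $\pi$, let $j_K=\lceil1/(\epsilon^2\lambda_{K-1})\rceil$, and put
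\[
\cN=\sup_{x\in S}\max\Big\{\tau_{2j_K}(x,x),\ \sum_{i<K}\phi_i(x)^2\Big\},\qquad
\xi=\frac{\cN\log n}{\gamma\sqrt{nv}}.
\]
\end{definition}

Always $\gamma\le1$ and $K\le\cN<\infty$. The number $\cN$ is a local count of the modes up to frequency $\lambda_{K-1}$, and it is of order $K$ on the sets of Section \ref{sec:lip}. The main theorem is proved in Appendix \ref{appA}.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following holds under Assumption \ref{a1}, for either normalization. If $\xi\le c$, then with probability at least $1-n^{-2}$,
\[
\sup_{t\ge0}\ \sup_{x,y\in S}|\sH(x,y,t)-\sC(x,y,t)|\le C\cN\xi=\frac{C\cN^2\log n}{\gamma\sqrt{nv}}.
\]
\end{theorem}

The bound covers the matrix and its Nystr\"om extension at all diffusion times. It does not involve the ambient dimension. Since the gaps are relative, the factor $\epsilon^{-2}$ in the GL causes no loss, and under (A) a bottleneck that makes $\lambda_1$ small does not make $\gamma$ small.

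\subsection{The leading term and its optimality}
Define the influence function of the covariance and its largest standard deviation by
\[
\Psi_{x,y,t}(z)=\frac{d}{d\zeta}\Big|_{\zeta=0+}\sC_{(1-\zeta)P+\zeta\delta_z}(x,y,t),\qquad
\sigma_t=\sup_{x,y\in S}\|\Psi_{x,y,t}\|_{L^2(P)}.
\]

\begin{theorem}\label{exact}
Under the hypotheses of Theorem \ref{main}, $\Psi_{x,y,t}$ exists, is bounded and has mean zero under $P$. The following hold with an absolute constant $C$.
\begin{enumerate}[(a)]
\item With probability at least $1-n^{-2}$, for all $x,y\in S$ and $t\ge0$,
\[
\Big|\sH(x,y,t)-\sC(x,y,t)-\frac1n\sum_{l=1}^n\Psi_{x,y,t}(x_l)\Big|\le C\cN\xi^2.
\]
\item Fix $t\ge0$. Let $\mathcal X^*$ consist of the sample and at most $n$ further points of $S$ chosen independently of it. With probability at least $1-n^{-2}$,
\[
\max_{x,y\in\mathcal X^*}|\sH(x,y,t)-\sC(x,y,t)|\le C\sigma_t\sqrt{\frac{\log n}{n}}+C\cN\xi^2.
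\]
\item Suppose $\sigma_t/\sqrt n\ge C\cN\xi^2$. There are $x,y\in S$ and a probability measure $P'$ with $\frac12\le dP'/dP\le\frac32$ such that every estimator $\widehat C=\widehat C(x_1,\dots,x_n)$ satisfies
\[
\max_{\mu\in\{P,P'\}}\mu^{\otimes n}\Big(|\widehat C-\sC_\mu(x,y,t)|\ge\frac{\sigma_t}{16\sqrt n}\Big)\ge0.3 .
\]
\end{enumerate}
\end{theorem}

The proof is also in Appendix \ref{appA}. The lower bound holds on each given domain, even for estimators that know $S$.

\subsection{The rate on piecewise Lipschitz sets}\label{sec:lip}

\begin{assumption}\label{a2}
The set $S$ is a finite union of bi-Lipschitz images of $[0,1]^d$. Any $x,y\in S$ are joined by a path in $S$ of length at most a constant times $|x-y|$. The density of $P$ with respect to $d$-dimensional Hausdorff measure on $S$ lies between two positive constants.
\end{assumption}

Examples are compact connected submanifolds with or without boundary, closures of bounded Lipschitz domains, and connected finite simplicial complexes of pure dimension $d$. The density need not be continuous. Put
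\[
\omega=\max_{i<K}\ \max_{\substack{x,y\in S\\|x-y|\le\epsilon}}|\phi_i(x)-\phi_i(y)|,\qquad
\delta_n=\frac{(\log n)^{1+d/2}}{\sqrt{n\epsilon^d}},\qquad
\cR=\begin{cases}\epsilon^{-1},&d=1,\\ \epsilon^{-1}\log(1/\epsilon),&d=2,\\ \epsilon^{-d/2},&d\ge3.\end{cases}
\]

\begin{theorem}\label{lip}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $\epsilon\le c$.
\begin{enumerate}[(a)]
\item We have $v\ge c(\epsilon/\log n)^d$ and $\cN\le CK$, and hence $\xi\le CK\delta_n/\gamma$. The constants depend only on $P$.
\item Under (A), if $\gamma\ge\gamma_0>0$, then $c\epsilon\le\omega\le C$ and
\[
c\,\omega\,\epsilon^{-d/2}\le\sigma_t\le C\,\omega\,\cR .
\]
Here the constants, including the bound on $\epsilon$, depend only on $P,K,t,\gamma_0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appB}. In the setting of (b), with $d\ge3$ and $\delta_n\le c$, Theorem \ref{exact} gives
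\begin{equation}\label{rate}
\max_{x,y\in\mathcal X^*}|\sH(x,y,t)-\sC(x,y,t)|\le C\omega\sqrt{\frac{\log n}{n\epsilon^d}}+C\frac{(\log n)^{d+2}}{n\epsilon^d}
\end{equation}
with probability at least $1-n^{-2}$. It also gives the lower bound $c\,\omega/\sqrt{n\epsilon^d}$ for every estimator once $\omega^2n\epsilon^d\ge C(\log n)^{2d+4}$. As $\omega\ge c\epsilon$, it suffices that $n\epsilon^{d+2}\ge C(\log n)^{2d+4}$. For $d=2$ the upper bound carries one more logarithm.

\subsection{Closed manifolds and a singular domain}\label{sec:manifold}
Let $S$ be a smooth closed connected $d$-dimensional submanifold with volume measure $V$, and let $P$ have a smooth positive density. The objects compared in \eqref{old}, which we call $\tilde\sC$ and $\tilde\sH$, are given by \eqref{defC} with $\phi_i$ scaled to unit norm in $L^2(V)$ and $\phi_i^{P_n}$ scaled to unit norm in $L^2(V_n)$. Here $V_n$ gives $x_j$ the mass $b_d\epsilon^d/\mathbb N(j)$, where $b_d$ is the volume of the unit ball of $\R^d$ and $\mathbb N(j)$ counts the samples in $B(x_j,\epsilon)$.

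\begin{corollary}\label{manifold}
In this setting, suppose Assumption \ref{a1} holds, let $\gamma$ be the gap for (B), and let $\epsilon\le c$ and $K\delta_n\le c\gamma$. With probability at least $1-n^{-2}$,
\[
\sup_{t\ge0}\ \sup_{x,y\in S}|\tilde\sH(x,y,t)-\tilde\sC(x,y,t)|\le C\big(K^2\gamma^{-1}\delta_n+K\epsilon^2\big),
\]
where $c,C$ depend only on $P$.
\end{corollary}

If $K$ is fixed and the truncation does not split an eigenspace of the Laplace--Beltrami operator $\Delta$, then $\gamma$ has a positive limit as $\epsilon\to0$. The error is then $O(\epsilon^2)$ whenever $n\epsilon^{d+4}\ge(\log n)^{d+2}$, which for large $n$ includes the whole range in \eqref{old}. It tends to zero whenever $\epsilon\to0$ and $n\epsilon^d/(\log n)^{d+2}\to\infty$.

Both ends of the range $c\epsilon\le\omega\le C$ occur.

\begin{corollary}\label{examples}
Use (A), fix $t\ge0$ and let $d\ge3$. In each case below, $\gamma$ stays bounded away from zero as $\epsilon\to0$.
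\begin{enumerate}[(a)]
\item On a closed manifold as above for which $\Delta$ has simple eigenvalues, $\sigma_t\asymp\epsilon^{1-d/2}$ for each fixed $K\ge2$.
\item If $P$ is uniform on $[0,1]^d\cup[-1,0]^d$ and $K=2$, then $\sigma_t\asymp\epsilon^{-d/2}$.
\end{enumerate}
\end{corollary}

By (b) and Theorem \ref{exact}(c), the rate $(nv)^{-1/2}$ in Theorem \ref{main} is optimal up to logarithms, already on one fixed polyhedron. Both corollaries are proved in Appendix \ref{appC}.

\section{Discussion}

The GL-GP covariance needs no manifold structure in order to converge. On piecewise Lipschitz sets with separated eigenvalues, singularities affect the optimal rate through the oscillation $\omega$ of the eigenfunctions.

Several questions remain. We do not claim that the logarithms, the powers of $\cN$ and $\gamma$, or the remainder in \eqref{rate} are sharp. The alternative $P'$ in the lower bound has a bounded but possibly rough density relative to $P$, so better rates may be available over classes of smooth densities. Theorems \ref{main} and \ref{exact} apply to fractals and to sets of mixed dimension, such as the two balloons of \cite{DWW}, but there $\cN$ may grow as $\epsilon\to0$ and we have not estimated it. It would also be useful to determine $\omega$ at reentrant corners. Finally, as in \cite{DWW}, our target is the covariance function at bandwidth $\epsilon$. Its limit as $\epsilon\to0$ on a singular set is a separate, deterministic problem.

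\appendix

\section{Proofs of Theorem \ref{main} and Theorem \ref{exact}}\label{appA}

We show that $\mu\mapsto\sC_\mu$ is bounded and holomorphic on a ball of complex measures around $P$ which contains $P_n$ with high probability. Both theorems then follow from Cauchy's estimates. The use of a space of analytic functions to compare empirical and population operators is borrowed from \cite{WR}. Keeping the error in divergence form is in the spirit of the $H^{-1}$ estimates of \cite{GLV,Div}.

\subsection{An estimate on weighted graphs}
Let $w_{\alpha\beta}=w_{\beta\alpha}>0$ be weights on a finite set. Put $w_\alpha=\sum_\beta w_{\alpha\beta}$, $p_{\alpha\beta}=w_{\alpha\beta}/w_\alpha$ and $L=\max\{1,\log(\sum_\alpha w_\alpha/\min_\alpha w_\alpha)\}$. For $0<a\le1$ let $G=(1+a-p)^{-1}$, so that $aG$ is a stochastic matrix with positive entries. For a complex array $F$ and a vector $u$, define
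\[
\langle F\rangle_\alpha=\sum_\beta p_{\alpha\beta}F_{\alpha\beta},\qquad
\|F\|_*=\big\|G\langle|F|^2\rangle\big\|_\infty^{1/2},\qquad
(\nabla u)_{\alpha\beta}=u_\alpha-u_\beta .
\]
Then $\|\cdot\|_*$ is a norm, and the constant array $a$ has norm $\sqrt a\le1$. Jensen's inequality and the entrywise bound $Gp=(1+a)G-I\le2G$ give
\begin{equation}\label{avg}
\big\|(\langle F\rangle_\alpha+\langle F\rangle_\beta)_{\alpha\beta}\big\|_*\le3\|F\|_* .
\end{equation}
The next lemma controls a gradient by an entropy. This idea goes back to \cite{Nash}; see \cite{BDKY} for random walks and \cite{SRS,GNS} for related logarithmic bounds on electrical flows.

\begin{lemma}\label{graph}
If $F$ is antisymmetric and $(1+a-p)u=\langle F\rangle+ab$, then
\[
\|u\|_\infty+\|\nabla u\|_*\le C\big(\sqrt L\,\|F\|_*+\|b\|_\infty\big)
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Fix a vertex $\kappa$ and let $g_\alpha=G_{\kappa\alpha}/w_\alpha$. By reversibility, $(1+a-p)g=1_{\{\kappa\}}/w_\kappa$. Also $\sum_\alpha w_\alpha ag_\alpha=1$. Multiplying the equation by $w_\alpha\log(ag_\alpha)$ and summing gives
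\[
\frac12\sum_{\alpha,\beta}w_{\alpha\beta}(g_\alpha-g_\beta)\log\frac{g_\alpha}{g_\beta}
=\log(ag_\kappa)-\sum_\alpha w_\alpha ag_\alpha\log(ag_\alpha)\le\log\frac1{w_\kappa}+\log\sum_\alpha w_\alpha\le L,
\]
by Jensen's inequality. Since $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$, we get $\sum w_{\alpha\beta}(g_\alpha-g_\beta)^2/(g_\alpha+g_\beta)\le L$. By antisymmetry and Cauchy--Schwarz,
\begin{equation}\label{entropy}
|(G\langle F\rangle)_\kappa|=\frac12\Big|\sum_{\alpha,\beta}w_{\alpha\beta}(g_\alpha-g_\beta)F_{\alpha\beta}\Big|
\le\frac{\sqrt L}2\Big(\sum_{\alpha,\beta}w_{\alpha\beta}(g_\alpha+g_\beta)|F_{\alpha\beta}|^2\Big)^{1/2}\le\sqrt L\,\|F\|_* .
\end{equation}
Hence $\|u\|_\infty\le\sqrt L\|F\|_*+\|b\|_\infty$. Next, expanding the square and using the equation,
\[
\langle|\nabla u|^2\rangle=2\operatorname{Re}\big[\bar u(\langle F\rangle+ab)\big]-(1+a-p)|u|^2-a|u|^2 .
\]
After $G$ is applied, the last two terms contribute nonpositively. Write $2\bar u_\alpha F_{\alpha\beta}=(\bar u_\alpha+\bar u_\beta)F_{\alpha\beta}+(\bar u_\alpha-\bar u_\beta)F_{\alpha\beta}$. The first array is antisymmetric, so \eqref{entropy} applies to it. Cauchy--Schwarz for the second gives
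\[
\|\nabla u\|_*^2\le2\sqrt L\,\|u\|_\infty\|F\|_*+\|\nabla u\|_*\|F\|_*+2\|u\|_\infty\|b\|_\infty ,
\]
and the lemma follows.
\end{proof}

\subsection{A norm in which $P_n$ is close to $P$}
Rescaling space and time, we take $\epsilon=1$ for the rest of this appendix; this leaves $v,\gamma,\cN$ unchanged. Put
\[
\ell=\log n,\qquad r=4c_0/\ell,\qquad\theta=c_0/\sqrt\ell .
\]
The constants $C$ do not depend on the small number $c_0$ until it is fixed in Lemma \ref{resolvent}. The hypothesis $\xi\le c$ implies $nv\ge\ell^2/c^2$. Choosing $c$ after $c_0$, we may therefore assume that $n$ is large, $nv\ge\ell$ and $\theta\ge1/n$.

Take a maximal $r/2$-separated set $\{z_\alpha\}\subset S$ and a Borel Voronoi partition $\{Q_\alpha\}$ of $S$. Then $|x-z_\alpha|\le r/2$ on $Q_\alpha$, and $P_\alpha:=P(Q_\alpha)\ge v$. In particular there are at most $n$ cells. On $Q_\alpha$ let
\[
\chi_\alpha(x)=\big((x-z_\alpha)/r,\ |x-z_\alpha|^2/r^2\big)\in\R^{D+1},\qquad\text{so that }|\chi_\alpha|^2\le1/2 .
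\]
For $f:Q_\alpha\to\mathbb C$, let $\|f\|_\alpha$ be the infimum of $\sum_j|A_j|$ over all representations $f=\sum_{j\ge0}A_j\cdot\chi_\alpha^{\otimes j}$, where $|A_j|$ is the Euclidean norm of the complex tensor $A_j$. As $|A\otimes A'|=|A||A'|$, the functions of finite norm form a unital Banach algebra, and $\sup_{Q_\alpha}|f|\le\|f\|_\alpha$. Let $\cA$ be the algebra of functions on $S$ with $\|f\|:=\max_\alpha\|f\|_\alpha<\infty$. For a complex measure $\nu$ put
\[
\|\nu\|_\alpha'=\sup_{\|f\|_\alpha\le1}\Big|\int_{Q_\alpha}f\,d\nu\Big|\le|\nu|(Q_\alpha),\qquad
\tn\nu=\max_\alpha\frac{\|\nu\|'_\alpha}{P_\alpha}.
\]
Note that $\|f\nu\|'_\alpha\le\|f\|_\alpha\|\nu\|'_\alpha$. If a Banach space valued map $F$ is holomorphic and bounded by $B$ on $\{\tn{\mu-P}<\varrho\}$, then the Schwarz lemma on complex lines gives $\|F'(P)\|\le B/\varrho$ and
\begin{equation}\label{cauchy}
\|F(\mu)-F(P)\|\le\frac{2B}{\varrho}\tn{\mu-P},\qquad
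\|F(\mu)-F(P)-F'(P)(\mu-P)\|\le\frac{3B}{\varrho^2}\tn{\mu-P}^2 .
\end{equation}

\begin{lemma}\label{conc}
With probability at least $1-n^{-3}$, $\tn{P_n-P}\le C\sqrt{\ell/(nv)}$.
\end{lemma}

\begin{proof}
The Hilbert space valued function $\Theta_\alpha=1_{Q_\alpha}(\chi_\alpha^{\otimes j})_{j\ge0}$ satisfies $|\Theta_\alpha|^2\le2\cdot1_{Q_\alpha}$, and $\|\nu\|'_\alpha\le|\int\Theta_\alpha d\nu|$. We use Bernstein's inequality in Hilbert space \cite{Pin}: independent centred $Y_l$ with $|Y_l|\le b$ and $\mathbb E|Y_l|^2\le s^2$ satisfy
\[
\mathbb P\Big(\Big|\frac1n\sum_{l=1}^nY_l\Big|\ge u\Big)\le2\exp\Big(-\frac{nu^2}{2s^2+2bu/3}\Big).
\]
Apply it with $b=3$, $s^2=2P_\alpha$ and $u=C\sqrt{P_\alpha\ell/n}$, and sum over the cells.
\end{proof}

We now attach a weighted graph to the cells. Let $k_{\alpha\beta}=k(z_\alpha,z_\beta)$ and
\[
q_\alpha=\sum_\beta k_{\alpha\beta}P_\beta,\qquad m_\alpha=\frac{P_\alpha}{q_\alpha},\qquad
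s_\alpha=\sum_\beta k_{\alpha\beta}m_\beta,\qquad w_{\alpha\beta}=k_{\alpha\beta}m_\alpha m_\beta .
\]
Then $q_\alpha,m_\alpha\in[1/n,1]$, $s_\alpha\in[1/n,n]$ and $w_\alpha=s_\alpha m_\alpha\in[n^{-2},n]$. Thus $L\le4\ell$ and $p_{\alpha\beta}=k_{\alpha\beta}m_\beta/s_\alpha$.

\begin{lemma}\label{local}
For every complex measure $\nu$,
\begin{equation}\label{kernel}
\Big\|\int_{Q_\beta}\big(k(\cdot,y)-k_{\alpha\beta}\big)\nu(dy)\Big\|_\alpha\le(C\theta k_{\alpha\beta}+n^{-50})\|\nu\|'_\beta .
\end{equation}
For complex $\mu$ with $\tn{\mu-P}<\theta$, the formulas \eqref{defT} make sense, and
\[
\|q_\mu-q_\alpha\|_\alpha\le C\theta q_\alpha,\quad
\|m_\mu\|'_\alpha\le Cm_\alpha,\quad
|m_\mu(Q_\alpha)-m_\alpha|\le C\theta m_\alpha,\quad
\|s_\mu-s_\alpha\|_\alpha\le C\theta s_\alpha .
\]
The operator $T_\mu$ is bounded on $\cA$ and holomorphic in $\mu$. Finally, $\|Tf\|\le C\|f\|_\infty$ for bounded Borel $f$.
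\end{lemma}

\begin{proof}
For $x\in Q_\alpha$, $y\in Q_\beta$ put $x'=x-z_\alpha$, $y'=y-z_\beta$ and $z=z_\alpha-z_\beta$. Then
\[
k(x,y)=k_{\alpha\beta}\exp\Big(-\frac{z\cdot x'}2-\frac{|x'|^2}4\Big)\exp\Big(\frac{z\cdot y'}2-\frac{|y'|^2}4\Big)\exp\Big(\frac{x'\cdot y'}2\Big).
\]
The first two exponents have norm at most $r|z|/2+r^2/4$ in their algebras. Moreover
\[
\Big\|\int_{Q_\beta}(x'\cdot y')^j\,\nu(dy)\Big\|_\alpha\le r^j\Big|\int_{Q_\beta}(y')^{\otimes j}\,\nu(dy)\Big|\le r^{2j}\|\nu\|_\beta'.
\]
Expanding the three exponentials bounds the left side of \eqref{kernel} by $k_{\alpha\beta}(e^{r|z|+r^2}-1)\|\nu\|'_\beta$. The prefactor is at most $C\theta k_{\alpha\beta}$ if $|z|\le20\sqrt\ell$, and at most $e^{-|z|^2/8}\le n^{-50}$ otherwise.

If $\tn{\mu-P}<\theta$, then $\|\mu\|'_\beta\le2P_\beta$ and $|\mu(Q_\beta)-P_\beta|\le\theta P_\beta$. Summing \eqref{kernel} over $\beta$ gives the bound on $q_\mu$. A Neumann series gives $\|1/q_\mu-1/q_\alpha\|_\alpha\le C\theta/q_\alpha$, and hence both bounds on $m_\mu$. Then \eqref{kernel} with $\nu=m_\mu$ gives the bound on $s_\mu$. The operator $T_\mu$ is built from bounded multilinear maps and inversions in $\cA$, so it is holomorphic. The last claim follows from \eqref{kernel} and $\|fm_P\|'_\beta\le\|f\|_\infty m_P(Q_\beta)$.
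\end{proof}

\subsection{Stability of the resolvent}

\begin{lemma}\label{resolvent}
If $c_0$ is a sufficiently small absolute constant, then for $n^{-7}\le a\le1$ and $\tn{\mu-P}<\theta$ the inverse $G_\mu=(1+a-T_\mu)^{-1}$ exists on $\cA$, and $\|aG_\mu\|\le C$.
\end{lemma}

\begin{proof}
For $\mu=P$ the inverse exists on bounded functions. It preserves $\cA$ because $T$ maps bounded functions into $\cA$. By the method of continuity, it suffices to prove $\|u\|\le C\|f\|$ whenever $u,f\in\cA$ and $(1+a-T_\mu)u=af$. Put
\[
u_\alpha=u(z_\alpha),\quad o_\alpha=\|u-u_\alpha\|_\alpha,\quad
Z_{\alpha\beta}=|u_\alpha-u_\beta|+o_\alpha+o_\beta\le6\|u\|,\quad M=\|f\|+\theta\|u\| .
\]

\emph{Oscillation within a cell.} On $Q_\alpha$,
\[
T_\mu u-u_\alpha=\frac1{s_\mu}\sum_\beta\int_{Q_\beta}k(\cdot,y)\,(u(y)-u_\alpha)\,m_\mu(dy),
\]
and $\|(u-u_\alpha)m_\mu\|'_\beta\le Cm_\beta Z_{\alpha\beta}$. Replacing $k$ by $k_{\alpha\beta}$ and $s_\mu$ by $s_\alpha$ turns the right side into a constant. By Lemma \ref{local}, the error has norm at most $C\theta\langle Z\rangle_\alpha+Cn^{-48}\|u\|$. Now $(1+a)u=T_\mu u+af$, $n^{-48}\le a\theta$, and $\|g-g(z_\alpha)\|_\alpha\le2\|g-\text{const}\|_\alpha$ for any constant. Therefore
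\begin{equation}\label{osc}
o_\alpha\le C\theta\langle Z\rangle_\alpha+CaM\le CM .
\end{equation}
By \eqref{avg}, $\|Z\|_*\le\|\nabla u\|_*+C\theta\|Z\|_*+CM$, where $\nabla u$ refers to the vector $(u_\alpha)$. Hence
\begin{equation}\label{Z}
\|u\|+\|Z\|_*\le\max_\alpha|u_\alpha|+2\|\nabla u\|_*+CM .
\end{equation}

\emph{The equation between cells.} Integrating the equation over $Q_\alpha$ against $s_\mu m_\mu$ gives
\[
\sum_\beta J_{\alpha\beta}+a\int_{Q_\alpha}(u-f)s_\mu\,dm_\mu=0,\qquad
J_{\alpha\beta}=\int_{Q_\alpha}\!\int_{Q_\beta}k(x,y)(u(x)-u(y))\,m_\mu(dy)\,m_\mu(dx).
\]
By Lemma \ref{local} and \eqref{osc}, the single integral equals $w_\alpha(u_\alpha+O(M))$. The array $J$ is antisymmetric. Writing $u(x)-u(y)=(u_\alpha-u_\beta)+(u(x)-u_\alpha)-(u(y)-u_\beta)$ and using Lemma \ref{local}, then \eqref{osc}, we find
\begin{align*}
|J_{\alpha\beta}-w_{\alpha\beta}(u_\alpha-u_\beta)|
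&\le Cw_{\alpha\beta}\big(\theta|u_\alpha-u_\beta|+o_\alpha+o_\beta\big)+Cn^{-50}\|u\|\\
&\le C\theta w_{\alpha\beta}\big(Z_{\alpha\beta}+\langle Z\rangle_\alpha+\langle Z\rangle_\beta\big)+C\big(aMw_{\alpha\beta}+n^{-50}\|u\|\big).
\end{align*}
Split the antisymmetric array on the left in proportion to the two symmetric terms in the last line. The first part has the form $-w_{\alpha\beta}F_{\alpha\beta}$ with $F$ antisymmetric, and $\|F\|_*\le C\theta\|Z\|_*$ by \eqref{avg}. The second part has row sums $O(aMw_\alpha)$, since $n^{-49}\le a\theta w_\alpha$. Dividing by $w_\alpha$, we see that $(u_\alpha)$ solves the equation of Lemma \ref{graph} with this $F$ and with $\|b\|_\infty\le CM$. That lemma and \eqref{Z} yield
\[
\|u\|+\|Z\|_*\le C\sqrt\ell\,\theta\|Z\|_*+C\theta\|u\|+C\|f\| .
\]
Since $\theta\le\sqrt\ell\,\theta=c_0$, the first two terms on the right can be absorbed when $c_0$ is small.
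\end{proof}

The constant $c_0$ is now fixed. The next lemma lets us take $a=\lambda_i$ in Lemma \ref{resolvent}.

\begin{lemma}\label{gap}
We have $\lambda_1\ge n^{-7}$.
\end{lemma}

\begin{proof}
For real $f$ let $E=\frac12\iint k(x,y)(f(x)-f(y))^2\,dm_P\,dm_P$. Let $X_\alpha$, $X'_\alpha$ be independent with laws $P(\cdot\,|Q_\alpha)$. If the closures of $Q_\alpha$ and $Q_\beta$ meet, then $k\ge1/2$ on $Q_\alpha\times Q_\beta$. As $m_P\ge P$, this gives $\mathbb E(f(X_\alpha)-f(X'_\beta))^2\le4n^2E$. Since $S$ is connected, any two cells are joined by a chain of at most $n$ such pairs. The triangle inequality in $L^2$ gives $\operatorname{Var}_Pf\le2n^4E$. Finally $q_P\ge1/(2n)$, so $s_Pm_P\le4n^2P$. The variational formula now gives $\lambda_1\ge1/(8n^6)$.
\end{proof}

\subsection{Holomorphic extension of the covariance}

\begin{proposition}\label{holo}
Let $\varrho=c_1\gamma\theta/\cN$ with a small absolute constant $c_1$. For all $x,y\in S$ and $t\ge0$ there is a holomorphic function on $\{\tn{\mu-P}<\varrho\}$ which is bounded by $C\cN$, is unchanged by scalar multiplication of $\mu$, and equals $\sC_\mu(x,y,t)$ at probability measures.
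\end{proposition}

\begin{proof}
Put $\eta=\tn{\mu-P}/\theta<c_1\gamma/\cN$. Divide $\{1,\dots,K-1\}$ into blocks: singletons under (A), and a single block under (B). Fix a block $\mathcal I$ and let $a=\max_{\mathcal I}\lambda_i\in[n^{-7},1/4]$. Let $\Gamma$ be the circle with diameter $[\min_{\mathcal I}\lambda_i-\gamma a/2,\ a+\gamma a/2]$, and let $\mathsf d(z)$ be the distance from $z$ to the spectrum of $I-T$ on $L^2(\pi)$. On $\Gamma$ we have $\operatorname{Re}z>0$ and
\[
\max(\gamma a/2,|\operatorname{Im}z|)\le\mathsf d(z)\le|z|\le3a/2,\qquad\text{whence}\qquad
\oint_\Gamma\frac{|dz|}{\mathsf d(z)^2}\le\frac C{\gamma a}.
\]

\emph{The population resolvent.} Let $R_\mu(z)=(1-z-T_\mu)^{-1}$ and $j=\lceil1/a\rceil\ge j_K$. On $L^2(\pi)$,
\[
R_P(z)=\sum_{i=0}^{j-1}(1-z)^{-i-1}T^i+(1-z)^{-j}T^jR_P(z).
\]
On $\Gamma$ the powers of $1-z$ appearing here are bounded by $C$. Since $\tau_{2j}(x,x)$ is nonincreasing in $j$, $\|T^j\|_{L^2(\pi)\to L^\infty}\le\sqrt\cN$. So the right side defines the inverse on bounded functions, with norm at most $C/a+C\sqrt\cN/\mathsf d(z)\le C\sqrt\cN/\mathsf d(z)$. The identity $R_P=(1-z)^{-1}(I+TR_P)$ and Lemma \ref{local} give the same bound on $\cA$.

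\emph{The perturbed resolvent.} Lemma \ref{resolvent} and \eqref{cauchy} give $\|G_\mu-G_P\|\le C\eta/a$. Let
\[
Y_\mu=(I-(a+z)G_\mu)^{-1}=I+(a+z)R_\mu(z),
\]
where either inverse exists if the other does. We have $\|Y_P\|\le Ca\sqrt\cN/\mathsf d(z)\le C\sqrt\cN/\gamma$. For small $c_1$, a Neumann series shows that $Y_\mu$ exists on $\Gamma$ with $\|Y_\mu\|\le2\|Y_P\|$, and
\[
R_\mu-R_P=Y_\mu(G_\mu-G_P)Y_P .
\]
Regard the row $\Phi=(\phi_i)_{i\in\mathcal I}$ as a map from Euclidean $\mathbb C^{\mathcal I}$ to $\cA$. As $\phi_i=T\phi_i/(1-\lambda_i)$, Lemma \ref{local} gives $\|\Phi\|\le C\sqrt\cN$. Also $Y_P\phi_i=\frac{a+\lambda_i}{\lambda_i-z}\phi_i$, so $\|Y_P\Phi\|\le Ca\sqrt\cN/\mathsf d(z)$. Consequently $\|(R_\mu-R_P)\Phi\|\le Ca\cN\eta/\mathsf d(z)^2$. Define
\[
\Phi_{\mu,t}=-\frac1{2\pi\mathrm i}\oint_\Gamma e^{-tz}R_\mu(z)\Phi\,dz .
\]
Then $\Phi_{P,t}=(e^{-t\lambda_i}\phi_i)_{i\in\mathcal I}$ and, for every $t\ge0$,
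\begin{equation}\label{Phi}
\|\Phi_{\mu,t}-\Phi_{P,t}\|\le C\cN\eta/\gamma\le Cc_1\le1 .
\end{equation}

\emph{Normalization.} For complex $\mu$ let $\rho_\mu$ be $\mu$ or $s_\mu m_\mu$, divided by its total mass. Lemma \ref{local} gives $|\int f\,d\rho_\mu|\le C\|f\|$ on the ball of radius $\theta$. By \eqref{cauchy}, $|\int f\,d(\rho_\mu-\rho_P)|\le C\eta\|f\|$. The entries of $\Phi$ are orthonormal in $L^2(\rho_P)$ under both (A) and (B). Hence the matrix $\Sigma_\mu=\int\Phi_{\mu,0}^\top\Phi_{\mu,0}\,d\rho_\mu$ satisfies
\[
\|\Sigma_\mu-I\|\le C\cN\eta+C\cN\eta/\gamma\le1/2 .
\]
The required function is
\begin{equation}\label{ext}
1+\sum_{\text{blocks}}\Phi_{\mu,t}(x)\,\Sigma_\mu^{-1}\,\Phi_{\mu,0}(y)^\top .
\end{equation}
It is holomorphic, and it is scale invariant because $T_\mu$ and $\rho_\mu$ are. By \eqref{Phi} it is bounded by $1+2\sum(|\Phi(x)|+1)(|\Phi(y)|+1)\le C(\cN+K)\le C\cN$.

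\emph{Identification.} Let $\mu$ be a probability measure in the ball. Since $T_\mu$ maps $L^2(\pi_\mu)$ boundedly into $\cA$, its nonzero spectrum and algebraic multiplicities are the same on both spaces. Along the segment from $P$ to $\mu$, the spectrum of $I-T_\mu$ stays in $[0,1]$ and avoids each real point $z$ of $\Gamma$. The Riesz projection for the circle with diameter $[-1,z]$ is continuous along the segment, so its rank is constant. Thus $\Gamma$ encloses exactly the $\lambda_i(\mu)$ with $i\in\mathcal I$.

Let $\Phi^\mu=(\phi_i^\mu)_{i\in\mathcal I}$ and $E_t=\operatorname{diag}(e^{-t\lambda_i(\mu)})_{i\in\mathcal I}$. Then $\Phi_{\mu,t}=\Phi^\mu E_tB$ for a square matrix $B$ independent of $t$, and $B^\top B=\Sigma_\mu$ is invertible. The term of this block in \eqref{ext} is therefore $\Phi^\mu(x)E_t\Phi^\mu(y)^\top$. The constant $1$ is the term $i=0$ of \eqref{defC}.
\end{proof}

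\subsection{Proof of Theorem \ref{main}}
On the event of Lemma \ref{conc}, $\tn{P_n-P}/\varrho\le C\xi<1$. Apply the first inequality of \eqref{cauchy} to the function of Proposition \ref{holo}. \qed

\subsection{Proof of Theorem \ref{exact}}
Let $\Lambda$ be the derivative at $P$ of that function, so $|\Lambda\nu|\le C\cN\tn\nu/\varrho$. Scale invariance gives $\Lambda P=0$, and so $\Psi_{x,y,t}(z)=\Lambda\delta_z$. The map $z\mapsto\delta_z$ is uniformly continuous for $\tn\cdot$ on each cell. Approximating by atomic measures, we get $\Lambda\nu=\int\Psi_{x,y,t}\,d\nu$. In particular $\Psi_{x,y,t}$ has mean zero. Since $\tn{\delta_z}\le1/v$,
\begin{equation}\label{Psi}
\|\Psi_{x,y,t}\|_\infty\le\frac{C\cN}{\varrho v}\le\frac{Cn\cN\xi^2}{\ell}.
\end{equation}

Part (a) is the second inequality of \eqref{cauchy}, on the event of Lemma \ref{conc}.

For (b), fix two points of $\mathcal X^*$ and condition on them. At most two terms of the sum in (a) are then fixed, and \eqref{Psi} bounds them. The others are independent and centred, with variance at most $\sigma_t^2$. Bernstein's inequality and \eqref{Psi} bound the average by $C\sigma_t\sqrt{\ell/n}+C\cN\xi^2$ outside an event of probability $n^{-6}$. There are at most $4n^2$ pairs.

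For (c) we use Le Cam's two point method. Choose $x,y$ with $s=\|\Psi_{x,y,t}\|_{L^2(P)}\ge\sigma_t/2$. Put $h=\Psi_{x,y,t}/(2s\sqrt n)$ and $P'=(1+h)P$. If the constant in the hypothesis of (c) is large, \eqref{Psi} gives $|h|\le1/2$. By Cauchy--Schwarz, $\tn{hP}\le(nv)^{-1/2}\le C\xi\varrho$. Hence \eqref{cauchy} gives
\[
\sC_{P'}(x,y,t)-\sC_P(x,y,t)=\frac{s}{2\sqrt n}+O(\cN\xi^2)\ge\frac{\sigma_t}{8\sqrt n}.
\]
The Kullback--Leibler divergence of $P'^{\otimes n}$ from $P^{\otimes n}$ is at most $n\int h^2dP=1/4$. By Pinsker's inequality, their total variation distance is less than $0.4$. No number is at distance less than $\sigma_t/(16\sqrt n)$ from both targets, so the two error probabilities add up to at least $0.6$. \qed

\section{Proof of Theorem \ref{lip}}\label{appB}

We return to the original scale. Let $\iota_1,\dots,\iota_J:[0,1]^d\to S$ be the bi-Lipschitz maps of Assumption \ref{a2}. Then $P$ is comparable to the sum of the images of Lebesgue measure under these maps, and $P(B(x,h))\asymp h^d$ for $x\in S$, $h\le1$. This gives the bound on $v$. It also gives $q_P\asymp\epsilon^d$, $s_P\asymp1$, $\pi\asymp P$ and
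\[
T(x,dy)\asymp\epsilon^{-d}k(x,y)P(dy),\qquad
\cE(f):=\int f(I-T)f\,d\pi\asymp\epsilon^{-d}\iint k(x,y)(f(x)-f(y))^2\,dP\,dP .
\]
We write $\|\cdot\|_1$, $\|\cdot\|_2$ for norms with respect to $P$, and $a_i=\epsilon^2\lambda_i$.

\begin{lemma}
For $f\in L^2(P)$ and $\epsilon\le h\le1$,
\begin{align}
\|f\|_2^2&\le C(h/\epsilon)^2\cE(f)+Ch^{-d}\|f\|_1^2,\label{nash}\\
\Big\|Tf-\int f\,d\pi\Big\|_\infty&\le C\cR\,\cE(f)^{1/2}.\label{res}
\end{align}
In particular $a_1\ge c\cR^{-2}$.
\end{lemma}

\begin{proof}
Let $g=f\circ\iota_j$, and let $B\subset[0,1]^d$ be a cube of side $h\ge\epsilon/2$ on which $g$ has mean $g_B$. Cut $B$ into $N^d$ cubes of side comparable to $\epsilon$. Between the images of equal or adjacent small cubes, $k\ge c$. The grid $\{1,\dots,N\}^d$ has spectral gap at least $cN^{-2}$. Therefore
\begin{equation}\label{poinc}
\int_B(g-g_B)^2\le C(h/\epsilon)^2\epsilon^{-d}\iint_{\iota_j(B)^2}k(x,y)(f(x)-f(y))^2\,dP\,dP .
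\end{equation}
Summing over a partition of $[0,1]^d$ into equal cubes of side in $[h/2,h]$, and over $j$, gives \eqref{nash}.

For \eqref{res}, let $x\in\iota_j(B)$ with $B$ dyadic of side in $[\epsilon,2\epsilon)$. For $x'\in\iota_j(B)$ we have $k(x,y)^2/k(x',y)\le Ck(x,y)^{1/2}$. By Cauchy--Schwarz,
\[
|Tf(x)-g_B|\le C\epsilon^{-2d}\int_{\iota_j(B)}\int_Sk(x,y)|f(y)-f(x')|\,P(dy)P(dx')\le C\epsilon^{-d/2}\cE(f)^{1/2}.
\]
By \eqref{poinc}, the means over a dyadic cube of side $h\ge\epsilon$ and over its parent differ by at most $C\epsilon^{-1}h^{1-d/2}\cE(f)^{1/2}$. Summing over $h$, we find that $Tf$ is within $C\cR\cE(f)^{1/2}$ of a constant on each piece $\iota_j([0,1]^d)$. Since $S$ is connected, the pieces are linked by intersections, so the same holds on $S$. As $\int Tf\,d\pi=\int f\,d\pi$, this proves \eqref{res}. Taking $f=\phi_1$ gives the last claim.
\end{proof}

\subsection{Proof of part (a)}
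We use the iteration of Nash \cite{Nash}. Fix $x$ and let $U_j=\tau_{2j}(x,x)$, so $U_1\le C\epsilon^{-d}$. The function $f=\tau_j(x,\cdot)$ has $\int f\,d\pi=1$ and $\int f^2d\pi=U_j$. Since $0\le T\le I$, also $\cE(f)\le U_j-U_{j+1}$. By \eqref{nash},
\[
U_{j+1}\le(1-c\epsilon^2/h^2)U_j\qquad\text{as long as }U_j\ge Ch^{-d}.
\]
So $O(h^2/\epsilon^2)$ steps take $U_j$ from below $C(h/2)^{-d}$ to below $Ch^{-d}$. Summing over dyadic $h\in[\epsilon,1]$ gives $U_j\le C(1+(j\epsilon^2)^{-d/2})$, and hence $U_{j_K}\le C(1+\lambda_{K-1}^{d/2})$.

Next choose $K$ disjoint balls $B(y_i,h)$ centred in $S$, with $h\asymp K^{-1/d}$. Let $f=\sum_ib_i(1-|\cdot-y_i|/h)_+$, and let $b(x)$ equal $|b_i|$ on the $i$th ball and zero elsewhere. Then $|f(x)-f(y)|\le(b(x)+b(y))|x-y|/h$, so $\cE(f)\le C(\epsilon/h)^2\|f\|_2^2$. By the min--max principle, $\lambda_{K-1}\le CK^{2/d}$. Thus $U_{j_K}\le CK$.

Finally $(1-a_i)^{2j_K}\ge c$ for $i<K$, and $\pi\asymp P$. The spectral expansion of $U_{j_K}$ therefore gives $\sum_{i<K}\phi_i(x)^2\le CU_{j_K}\le CK$. \qed

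\subsection{Proof of part (b)}
By part (a) and its proof, $\|\phi_i\|_\infty\le C$ and $a_i\le C\epsilon^2$ for $i<K$. Following a short path from $x$ to $y$, and then averaging, we get
\begin{equation}\label{chain}
|\phi_i(y)-\phi_i(x)|+|\phi_i(y)-T\phi_i(x)|\le C\omega(1+|x-y|/\epsilon).
\end{equation}
Since $\phi_1$ changes sign and $\|\phi_1\|_\infty\ge1$, it follows that $c\epsilon\le\omega\le C$. In particular $\omega\cR\ge c$.

Let $h$ now denote a bounded real function with $\|h\|_2\le1$. A dot denotes the derivative at $\zeta=0$ along the probability measures proportional to $(1+\zeta h)P$. The eigenpairs with $i<K$ are simple, hence differentiable in the supremum norm. We have $\dot\sC(x,y,t)=\int h\Psi_{x,y,t}\,dP$, so
\begin{equation}\label{dual}
\sigma_t=\sup_{h,x,y}|\dot\sC(x,y,t)| .
\end{equation}
Let $Wh=q_P^{-1}\int k(\cdot,y)h(y)P(dy)$. This Markov operator is reversible for the probability measure $\pi'$ proportional to $q_PP$, and $\pi'\asymp P$. From \eqref{defT}, $\dot m=h'm_P$ with $h'=h-Wh$, and $\|h'\|_2\le C$.

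Fix $1\le i<K$ and write $\phi=\phi_i$, $a=a_i$. Differentiating $T\phi=(1-a)\phi$ gives
\begin{equation}\label{deriv}
(1-a-T)\dot\phi=b_i+\dot a\phi,\qquad b_i(x):=\dot T\phi(x)=\int(\phi(y)-T\phi(x))\,h'(y)\,T(x,dy).
\end{equation}

\emph{Upper bound.} By \eqref{chain} and Cauchy--Schwarz, $\|b_i\|_\infty\le C\omega\epsilon^{-d/2}\le C\omega\cR$. For $\psi\in L^2(P)$, reversibility gives
\[
\int\psi b_i\,d\pi=\int h'(y)\Big[\int(\psi(x)-\psi(y))(\phi(y)-T\phi(x))\,T(y,dx)+\psi(y)(\phi-T^2\phi)(y)\Big]\pi(dy).
\]
Using \eqref{chain} and $|\phi-T^2\phi|\le Ca\le C\omega\sqrt a$, we obtain
\begin{equation}\label{Hminus}
\Big|\int\psi b_i\,d\pi\Big|\le C\omega\big(\cE(\psi)+a\|\psi\|_2^2\big)^{1/2}.
\end{equation}
Testing \eqref{deriv} against $\phi$ gives $|\dot a|\le C\omega\sqrt a\le C\omega\cR a$, because $a\ge c\cR^{-2}$.

Write $\dot\phi=u+\kappa\phi$ with $u$ orthogonal to $\phi$ in $L^2(\pi)$. Let $\beta_l$ be the coefficients of $b_i$ in an orthonormal eigenbasis of $L^2(\pi)$. Then \eqref{Hminus} says $\sum_l\beta_l^2/(a_l+a)\le C\omega^2$. The coefficients of $u$ are $\beta_l/(a_l-a)$ for $l\ne i$, and $a_l+a\le(1+2/\gamma_0)|a_l-a|$. Hence $\cE(u)+a\|u\|_2^2\le C\omega^2$. By \eqref{res},
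\[
\|Tu\|_\infty\le C\omega\cR+C\omega/\sqrt a\le C\omega\cR .
\]
Since $(1-a)u=Tu+b_i+\dot a\phi$, also $\|u\|_\infty\le C\omega\cR$. Differentiating the normalization gives $2\int\phi\dot\phi\,dP=-\int h(\phi^2-1)\,dP$, so $|\kappa|\le C+C\omega\cR\le C\omega\cR$. Altogether,
\begin{equation}\label{dots}
\|\dot\phi_i\|_\infty+|\dot\lambda_i|/\lambda_i\le C\omega\cR\qquad(1\le i<K).
\end{equation}
By \eqref{defC} and \eqref{dual}, $\sigma_t\le C\omega\cR$.

\emph{Lower bound.} Apply $I-T$ to $\dot\sC(\cdot,y,t)$. By \eqref{deriv}, \eqref{dots} and $(I-T)\phi_i=O(\epsilon^2)$,
\[
(I-T)\dot\sC(\cdot,y,t)(x)=\sum_{i=1}^{K-1}e^{-t\lambda_i}b_i(x)\phi_i(y)+O(\epsilon^2\omega\cR).
\]
The left side is at most $2\sigma_t$ in absolute value. Integrating against $\phi_i(y)\pi(dy)$ gives, for all $h$, $i$ and $x$,
\begin{equation}\label{bsmall}
|b_i(x)|\le C\sigma_t+C\epsilon^2\omega\cR .
\end{equation}

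It remains to choose $h$ so that $b_i(x)$ is large. Let $i,x,x'$ attain the maximum defining $\omega$, and put
\[
f_0=\phi_i-T\phi_i(x),\qquad f=f_0\,\frac{dT(x,\cdot)}{d\pi'} .
\]
By \eqref{chain}, $\|f\|_1\le C\omega$. On the other hand $|\int f_0(y)\,T(x',dy)|=(1-a_i)\omega\ge3\omega/4$. By \eqref{chain}, the region $|y-x|>R\epsilon$ contributes at most $\omega/4$ to this integral if $R$ is a large constant. On the remaining ball, $T(x',\cdot)\le CT(x,\cdot)$. Cauchy--Schwarz on that ball gives
\[
\|f\|_2\ge c\,\omega\epsilon^{-d/2}\ge c\,\epsilon^{-d/2}\|f\|_1 .
\]
Applying \eqref{nash} at a length equal to a large constant times $\epsilon$, we deduce $\cE(f)\ge c\|f\|_2^2$. The Dirichlet form of $W$ is comparable to $\cE$. So for $h=f/\|f\|_2$,
\[
b_i(x)=\int f\,(I-W)h\,d\pi'\ge\frac{c\,\cE(f)}{\|f\|_2}\ge c\,\omega\epsilon^{-d/2}.
\]
Since $\epsilon^2\cR=o(\epsilon^{-d/2})$, \eqref{bsmall} gives $\sigma_t\ge c\,\omega\epsilon^{-d/2}$ for small $\epsilon$. \qed

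\section{Proofs of Corollary \ref{manifold} and Corollary \ref{examples}}\label{appC}

\subsection{Proof of Corollary \ref{manifold}}
Use normalization (B) and work on the event of Lemma \ref{conc}. By Theorems \ref{main} and \ref{lip}(a), $|\sH-\sC|\le CK\xi$ with $\xi\le CK\delta_n/\gamma$. It remains to compare the normalizations.

Let $\mathsf p=dP/dV$. The standard expansions in normal coordinates (see \cite{CL}) give, uniformly on $S$,
\[
q_P=(4\pi\epsilon^2)^{d/2}\mathsf p\,(1+O(\epsilon^2)),\qquad s_P=1+O(\epsilon^2),\qquad
P(B(\cdot,\epsilon))=b_d\epsilon^d\mathsf p\,(1+O(\epsilon^2)).
\]
Hence $\pi_P=(1+O(\epsilon^2))V/V(S)$. By Lemma \ref{local} and \eqref{cauchy}, replacing $P$ by $P_n$ changes each of $q_\mu$, $s_\mu$ and $\int s_\mu dm_\mu$ by a factor $1+O(\xi)$. Bernstein's inequality, conditionally on $x_j$, gives $\mathbb N(j)=nP(B(x_j,\epsilon))(1+O(\xi))$ for all $j$ with probability at least $1-n^{-3}$. Thus $V_n$ and $V(S)\pi_{P_n}$ both give $x_j$ the mass $(1+O(\epsilon^2+\xi))/(n\mathsf p(x_j))$.

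Passing from $\sH,\sC$ to $\tilde\sH,\tilde\sC$ therefore multiplies each term of \eqref{defC} by $(1+O(\epsilon^2+\xi))/V(S)$. The absolute values of these terms add up to at most $\sup_x\sH(x,x,0)\le CK$ and $\sup_x\sC(x,x,0)\le CK$, respectively. So $|\tilde\sH-\tilde\sC|\le CK(\xi+\epsilon^2)$. \qed

\subsection{Proof of Corollary \ref{examples}}
(a) We use \cite[Proposition 1]{DWW2}, which gives the following when the eigenvalues of $\Delta$ are simple, $K$ is fixed and $\epsilon$ is small. For $i\le K$, $\lambda_i$ is within $\epsilon^{3/2}$ of the $i$th eigenvalue of $-\Delta$. The corresponding eigenfunctions, normalized in $L^2(V)$, differ up to sign by at most $\epsilon$ in the supremum norm. Hence $\gamma\ge c$. Eigenfunctions of $\Delta$ are Lipschitz, so $\omega\le C\epsilon$. Theorem \ref{lip}(b) completes the proof.

(b) Let $S_+=[0,1]^d$ and $S_-=-S_+$. For $x\in S_+$ and $y\in S_-$ we have $|x-y|^2\ge|x|^2+|y|^2$. So Assumption \ref{a2} holds, and $\cE(1_{S_+})\le C\epsilon^d$. Together with $a_1\ge c\cR^{-2}$, this gives $a_1\asymp\epsilon^d$. By \eqref{poinc}, $\cE(f)\ge c\epsilon^2\|f\|_2^2$ if $f$ has mean zero on both cubes. Thus $a_2\ge c\epsilon^2$, and $\gamma=1$ for small $\epsilon$.

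Again by \eqref{poinc}, $\phi_1$ is within $O(\epsilon^{d/2-1})$ in $L^2$ of a function that is constant on each cube. As $\int\phi_1d\pi=0$ and $\|\phi_1\|_2=1$, it follows that $|\int_{S_+}\phi_1d\pi|\ge c$. Using \eqref{chain},
\[
c\epsilon^d\le a_1\Big|\int_{S_+}\phi_1\,d\pi\Big|
=\Big|\int_{S_+}\int_{S_-}(\phi_1(x)-\phi_1(y))\,T(x,dy)\,\pi(dx)\Big|\le C\omega\epsilon^d .
\]
Hence $\omega\asymp1$, and Theorem \ref{lip}(b) gives $\sigma_t\asymp\epsilon^{-d/2}$. \qed

\end{document}
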